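\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FP}{\mathcal{F}_{\mathbb{P}}(n)}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[States of free product algebras]{States of free product algebras: a counterexample and a short proof of a corrected integral representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of a 2018 paper by Flaminio, Godo and Ugolini asserts that each state of the free $n$-generated product algebra is integration against a unique Borel probability measure on $[0,1]^n$. We show that the assertion is false for every $n\geq 1$, and we give a short proof of a corrected version: a state is an integral if and only if it is completely monotone with respect to the product and satisfies one limit condition for each generator. Neither condition can be dropped, and no family of conditions that each involve finitely many values of the state characterizes the integrals. We also show that the original state space has just $2^n$ extremal points, the classical valuations.
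\end{abstract}

\maketitle

\section{Introduction}

In the framework laid out by H\'ajek \cite{H98}, each continuous t-norm gives rise to a many-valued logic with truth values in $[0,1]$. The three basic cases are {\L}ukasiewicz, G\"odel and product logic. For each of them one may ask which axioms describe the expected truth value of a formula under a random assignment to its variables.

For {\L}ukasiewicz logic the answer is given by Mundici's states \cite{Mu}, which Kroupa \cite{Kr} and Panti \cite{Pa} identified with integrals against regular Borel probability measures. The G\"odel case was treated by Aguzzoli, Gerla and Marra \cite{AGM}. For product logic, Flaminio, Godo and Ugolini \cite{FGU} defined states of the free $n$-generated product algebra $\FP$ by four axioms, S1--S4. Their main theorem \cite[Theorem 4.8]{FGU}\footnote{Statement numbers refer to the arXiv version of \cite{FGU}.} asserts that every state is integration against a unique regular Borel probability measure on $[0,1]^n$. A corrigendum \cite{FGUc} reports a counterexample by Aguzzoli to a different claim, that the state space is closed, and maintains the description of extremal states given in \cite{FGU}.

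This note began as a search for a simpler proof of that main theorem. The theorem cannot be proved as stated, because its existence assertion is false: the map
$$
s(f)=\min\{1,\,2f(\tfrac12,\ldots,\tfrac12)\}
$$
satisfies S1--S4 and is not an integral. We know of no earlier record of this failure. The representation theorem proved here therefore has additional hypotheses. They hold for every integral, so the theorem covers every state for which the conclusion of \cite{FGU} is true.

We have three aims: (1) to verify the counterexample and locate the faulty step in \cite{FGU}; (2) to give a short proof that a state is an integral exactly when it satisfies two further axioms, S5 and S6; and (3) to show that both axioms are needed, and that the integrals cannot be described by conditions that each involve finitely many values.

The argument in \cite{FGU} deals with the discontinuity of product functions by cutting the cube into $2^n$ pieces, exhausting each piece by compact sets, constructing a measure on each of those and gluing the results. We avoid all of these steps by giving every formula a coordinate of its own. A single application of the Riesz theorem then produces a random map $\FP\to[0,1]$, and this map turns out to be almost surely a valuation.

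The analytic ideas are classical. Axiom S5 is complete monotonicity on the monoid $(\FP,\odot)$. Completely monotone functions on commutative monoids are known to be mixtures of multiplicative $[0,1]$-valued maps; see Fine and Maserick \cite{FM} and Berg, Christensen and Ressel \cite[Chapter 4]{BCR}. We prove what we need of this by the Bernstein polynomial method for Hausdorff's moment problem \cite{Ha,HS}. Locating a measure by integrating squares is also a standard device in moment problems. For a moment problem in the setting of MV-algebras, see Lapenta and Leu\c{s}tean \cite{LL}. The step particular to product logic is the passage from multiplicative maps to valuations. Apart from elementary measure theory, we quote from analysis only the Stone--Weierstrass and Riesz theorems.

Section \ref{sec:pre} fixes the notation for product functions. Section \ref{sec:states} contains the counterexample and the two new axioms. In Section \ref{sec:integral} we prove the corrected representation and then examine its hypotheses. Section \ref{sec:extremal} determines the extremal states, and Section \ref{sec:concl} concludes.

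\section{Product algebras and product functions}\label{sec:pre}

The {\em standard product algebra} $[0,1]_\Pi$ is the unit interval with constants $0,1$ and operations $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a\odot b=ab$ and
$$
a\to b=\begin{cases}1&\text{if }a\leq b,\\ b/a&\text{if }a>b.\end{cases}
$$
The negation $\neg a=a\to 0$ equals $1$ for $a=0$ and $0$ otherwise. {\em Product algebras} are the members of the variety generated by $[0,1]_\Pi$; see \cite{H98}.

Fix $n\geq 1$. As in \cite{FGU}, we identify $\FP$ with the algebra of functions $[0,1]^n\to[0,1]$ generated under the pointwise operations by the projections $x_1,\ldots,x_n$. Its elements are the {\em product functions}. There are countably many of them, and they are Borel because the operations are. We write $fg$ for $f\odot g$, and empty products, including $f^0$, equal $1$. The {\em valuation} at $t\in[0,1]^n$ is the map $v_t(f)=f(t)$.

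The following identities are checked pointwise:
\begin{gather}
f(f\to g)=f\wedge g,\qquad (f\wedge g)(f\vee g)=fg,\label{eq:div}\\
e(f\wedge g)=ef\wedge eg,\qquad e(f\vee g)=ef\vee eg.\label{eq:dist}
\end{gather}
We need one more fact. For $t\in[0,1]^n$ put
$$
p_t=\bigwedge_{t_i=0}\neg x_i\ \wedge\bigwedge_{t_i>0}\neg\neg x_i .
$$

\begin{lemma}\label{lem:zero}
If $f,g\in\FP$ and $f(t)=0$, then $p_t\leq f\to g$.
\end{lemma}

\begin{proof}
For each operation of $[0,1]_\Pi$, whether the value is zero depends only on which arguments are zero. By induction, the same is true of $f$. If $p_t(u)\neq0$, then $u$ and $t$ have the same zero coordinates. Hence $f(u)=0$ and $(f\to g)(u)=1$.
\end{proof}

\section{States of free product algebras}\label{sec:states}

\begin{definition}[{\cite[Definition 3.1]{FGU}}]
A map $s:\FP\to[0,1]$ is a {\em state} if, for all $f,g\in\FP$:
\begin{itemize}
\item[S1.] $s(0)=0$ and $s(1)=1$;
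\item[S2.] $s(f\wedge g)+s(f\vee g)=s(f)+s(g)$;
\item[S3.] $s(f)\leq s(g)$ whenever $f\leq g$;
\item[S4.] $s(\neg\neg f)=0$ whenever $f\neq0$ and $s(f)=0$.
\end{itemize}
\end{definition}

We call $s$ an {\em integral} if there is a Borel probability measure $\mu$ on $[0,1]^n$ with $s(f)=\int f\dd\mu$ for all $f\in\FP$. Such a measure is automatically regular, since the cube is a compact metric space. Every integral is a state. Indeed, S1--S3 follow by integrating pointwise relations, and if $\int f\dd\mu=0$, then $f$ and $\neg\neg f$ both vanish almost everywhere.

\subsection{A state that is not an integral}

The axioms S1--S4 survive an increasing change of scale of the truth values.

\begin{lemma}\label{lem:scale}
Let $a\in[0,1]^n$, and let $\phi:[0,1]\to[0,1]$ be non-decreasing, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(u)>0$ for $u>0$. Then $s(f)=\phi(f(a))$ is a state.
\end{lemma}

\begin{proof}
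S1 and S3 are immediate. The numbers $(f\wedge g)(a)$ and $(f\vee g)(a)$ are $f(a)$ and $g(a)$ in some order, which gives S2. If $s(f)=0$, then $f(a)=0$, so $(\neg\neg f)(a)=0$. This gives S4.
\end{proof}

\begin{theorem}\label{thm:counter}
For every $n\geq1$, some state of $\FP$ is not an integral.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:scale} with $a=(\frac12,\ldots,\frac12)$ and $\phi(u)=\min\{1,2u\}$. The resulting state has $s(x_1)=1$ and $s(x_1^2)=\frac12$. A representing measure $\mu$ would give
\[
0\leq\int(1-x_1)^2\dd\mu=1-2s(x_1)+s(x_1^2)=-\tfrac12.\qedhere
\]
\end{proof}

\begin{remark}
This state refutes \cite[Proposition 4.1]{FGU}, on which the proof given there depends. For this $s$, that proposition would provide a monotone linear functional $\tau$ on the span of the restrictions of product functions to $G=(0,1]^n$, with $\tau(f|_G)=s(f)$. But $0<2x_1\leq 1+x_1^2$ on $G$, while $\tau$ would send these two functions to $2$ and $\frac32$ respectively. Monotonicity of $s$ does not pass to linear combinations.
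\end{remark}

\subsection{Two further axioms}

For a map $s:\FP\to[0,1]$, an integer $k\geq0$ and $f,g_1,\ldots,g_k\in\FP$, put
$$
D_s(f;g_1,\ldots,g_k)=\sum_{I\subseteq\{1,\ldots,k\}}(-1)^{|I|}\,s\Big(f\prod_{j\in I}g_j\Big).
$$
The new axioms are the following.
\begin{itemize}
\item[S5.] $D_s(f;g_1,\ldots,g_k)\geq0$ for all $k\geq0$ and all $f,g_1,\ldots,g_k\in\FP$.
\item[S6.] $\displaystyle\lim_{k\to\infty}\sum_{j=0}^k(-1)^j\binom kj s(x_i^j)=s(\neg x_i)$ for $i=1,\ldots,n$.
\end{itemize}
The sum in S6 is $D_s(1;x_i,\ldots,x_i)$, with $k$ copies of $x_i$.

\begin{proposition}\label{prop:nec}
Every integral satisfies {\rm S5} and {\rm S6}.
\end{proposition}

\begin{proof}
If $\mu$ represents $s$, then $D_s(f;g_1,\ldots,g_k)=\int f\prod_j(1-g_j)\dd\mu\geq0$. Since $(1-x_i)^k$ tends pointwise to $\neg x_i$, dominated convergence gives S6.
\end{proof}

\section{Integral representation}\label{sec:integral}

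The proof rests on two lemmas. The first is the classical solution of the moment problem on a cube \cite{Ha,HS}, here in countably many variables. The second recognizes valuations. We use the Stone--Weierstrass and Riesz theorems in the following forms. For a compact metrizable space $Q$, every unital subalgebra of $C(Q,\mathbb{R})$ that separates points is uniformly dense, and every positive linear functional on $C(Q,\mathbb{R})$ is integration against a unique finite Borel measure.

\begin{lemma}\label{lem:moment}
Let $J$ be a countable set, $Q=[0,1]^J$, and $R$ the algebra of real polynomials in the coordinate functions $X_j$ of $Q$. Let $L:R\to\mathbb{R}$ be linear, with $L(1)=1$, and non-negative on every finite product of factors of the forms $X_j$ and $1-X_j$. Then there is a Borel probability measure $\nu$ on $Q$ such that $L(P)=\int P\dd\nu$ for all $P\in R$.
\end{lemma}

\begin{proof}
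Let $P\in R$ be non-negative on $Q$, and call its variables $X_1,\ldots,X_d$. By hypothesis, $L$ is non-negative on the Bernstein polynomials
$$
B_NP=\sum_{k\in\{0,\ldots,N\}^d}P(k/N)\prod_{j=1}^d\binom N{k_j}X_j^{k_j}(1-X_j)^{N-k_j}.
$$
We claim that these have bounded degree and converge to $P$ coefficientwise. As $B_N$ is linear and acts on a monomial one variable at a time, it suffices to treat a power $X^r$ of one variable. For $N\geq r$ let $q_N(X)=\prod_{i=0}^{r-1}(X-i/N)$. The identity $\binom Nk q_N(k/N)=q_N(1)\binom{N-r}{k-r}$ and the binomial theorem give $B_Nq_N=q_N(1)X^r$. Now $q_N(1)\to1$, and $X^r-q_N$ has degree less than $r$ and coefficients tending to $0$. The claim follows by induction on $r$.

Thus $L(P)=\lim_NL(B_NP)\geq0$. For arbitrary $P\in R$, applying this to $\|P\|_\infty\pm P$ gives $|L(P)|\leq\|P\|_\infty$. By Stone--Weierstrass, $L$ extends to a functional of norm $1$ on $C(Q,\mathbb{R})$. The extension is positive because $L(1)=1$, and the Riesz theorem provides $\nu$.
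\end{proof}

\begin{lemma}\label{lem:val}
Suppose that $h:\FP\to[0,1]$ satisfies {\rm S1} and {\rm S2}, that $h(fg)=h(f)h(g)$ for all $f,g$, and that $h(\neg x_i)=\neg h(x_i)$ for all $i$. Then $h=v_t$, where $t=(h(x_1),\ldots,h(x_n))$.
\end{lemma}

\begin{proof}
If $f\leq g$, then $f=g(g\to f)$, so $h(f)\leq h(g)$. For any $f,g$, the pairs $\big(h(f\wedge g),h(f\vee g)\big)$ and $\big(h(f),h(g)\big)$ have the same sum by S2 and the same product by \eqref{eq:div}. They therefore agree up to order. As $h$ is monotone, it preserves $\wedge$ and $\vee$. By S1 and S2 we have $h(\neg\neg x_i)=1-h(\neg x_i)=1-\neg t_i$, and so $h(p_t)=1$.

The set of all $f$ with $h(f)=f(t)$ contains $0,1,x_1,\ldots,x_n$ and is closed under $\odot,\wedge,\vee$. It remains to show that it contains $f\to g$ whenever it contains $f$ and $g$. If $f(t)>0$, then \eqref{eq:div} gives
$$
h(f\to g)=\frac{h(f\wedge g)}{h(f)}=\frac{\min\{f(t),g(t)\}}{f(t)}=(f\to g)(t).
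$$
If $f(t)=0$, then Lemma \ref{lem:zero} gives $h(f\to g)\geq h(p_t)=1$, so both $h(f\to g)$ and $(f\to g)(t)$ equal $1$.
\end{proof}

\begin{theorem}[Corrected integral representation]\label{thm:main}
For $n\geq1$ and a map $s:\FP\to[0,1]$, the following are equivalent:
\begin{itemize}
\item[(1)] $s$ satisfies {\rm S1, S2, S5} and {\rm S6};
\item[(2)] there is a regular Borel probability measure $\mu$ on $[0,1]^n$ such that
$$
s(f)=\int_{[0,1]^n}f\dd\mu\qquad\text{for all }f\in\FP.
$$
\end{itemize}
The measure is unique. In particular, integration is a bijection from the Borel probability measures on $[0,1]^n$ onto the states that satisfy {\rm S5} and {\rm S6}.
\end{theorem}

\begin{proof}
We saw in Section \ref{sec:states} that (2) implies S1--S6. Monomials in $x_1,\ldots,x_n$ are product functions, so $s$ determines the $\mu$-integral of every polynomial. By the Stone--Weierstrass and Riesz theorems it determines $\mu$.

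Assume (1). Let $Q=[0,1]^{\FP}$ be the space of all maps $h:\FP\to[0,1]$, with coordinates $X_f(h)=h(f)$. The monomials in the $X_f$ are linearly independent, so we may define a linear functional on the polynomials by
$$
L(X_{f_1}\cdots X_{f_m})=s(f_1\cdots f_m),\qquad m\geq0.
$$
Then $L(1)=1$ by S1, and by S5
$$
L\Big(X_{f_1}\cdots X_{f_m}\prod_{j=1}^k(1-X_{g_j})\Big)=D_s(f_1\cdots f_m;g_1,\ldots,g_k)\geq0.
$$
Let $\nu$ be the measure given by Lemma \ref{lem:moment}. We show that $\nu$-almost every $h$ meets the hypotheses of Lemma \ref{lem:val}.

Let $P$ be one of the countably many polynomials
$$
X_0,\qquad X_1-1,\qquad X_{fg}-X_fX_g,\qquad X_{f\wedge g}+X_{f\vee g}-X_f-X_g,
$$
where the subscripts $0$ and $1$ are the constants of $\FP$. Take a monomial $M=X_{f_1}\cdots X_{f_m}$ and put $e=f_1\cdots f_m$. In the first three cases $L(MP)$ equals $s(0)$, $s(e)-s(e)$ and $s(efg)-s(efg)$, all of which are zero. In the fourth case, \eqref{eq:dist} and S2 give
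$$
L(MP)=s(ef\wedge eg)+s(ef\vee eg)-s(ef)-s(eg)=0.
$$
By linearity $\int P^2\dd\nu=L(P^2)=0$, so $P$ vanishes almost everywhere. Hence almost every $h$ is multiplicative and satisfies S1 and S2.

For such an $h$ we have $h(x_i)h(\neg x_i)=h(0)=0$, and therefore $h(\neg x_i)\leq\neg h(x_i)$. On the other hand, dominated convergence and S6 give
$$
\int\neg h(x_i)\dd\nu(h)=\lim_{k\to\infty}L\big((1-X_{x_i})^k\big)=s(\neg x_i)=\int h(\neg x_i)\dd\nu(h).
$$
Hence $h(\neg x_i)=\neg h(x_i)$ almost everywhere.

Let $\mu$ be the image of $\nu$ under the projection $T(h)=(h(x_1),\ldots,h(x_n))$. By Lemma \ref{lem:val}, $h=v_{T(h)}$ for almost every $h$, and so
\[
s(f)=L(X_f)=\int_Qh(f)\dd\nu(h)=\int_Qf(T(h))\dd\nu(h)=\int_{[0,1]^n}f\dd\mu.\qedhere
\]
\end{proof}

\subsection{Sharpness of the hypotheses}

The next two propositions hold for every $n\geq1$. The first shows that S5 can be neither omitted nor restricted to bounded $k$, even in the presence of S3 and S4.

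\begin{proposition}\label{prop:S5}
For every integer $K\geq1$ there is a state that satisfies {\rm S6} and all instances of {\rm S5} with $k\leq K$, but is not an integral.
\end{proposition}

\begin{proof}
Let $c=2^{-K}$, and apply Lemma \ref{lem:scale} with $a=(\frac12,\ldots,\frac12)$ and $\phi(u)=(1+c)u-cu^2$. For the resulting state,
$$
D_s(f;g_1,\ldots,g_k)=(1+c)f(a)\prod_j\big(1-g_j(a)\big)-cf(a)^2\prod_j\big(1-g_j(a)^2\big).
$$
This is non-negative for $k\leq K$, since $u^2\leq u$ and $1-u^2\leq2(1-u)$ on $[0,1]$. The sum in S6 equals $(1+c)2^{-k}-c(3/4)^k$. It tends to $0=s(\neg x_i)$, so S6 holds. It is negative for large $k$, so S5 fails and $s$ is not an integral.
\end{proof}

The second shows that S6 cannot be omitted, nor replaced by any family of conditions that each involve finitely many values of $s$.

\begin{proposition}\label{prop:S6}
There is a state that satisfies {\rm S5} and is not an integral, but agrees on each finite subset of $\FP$ with some integral.
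\end{proposition}

\begin{proof}
The set of functions $0,1,u,u^2,\ldots$ on $(0,1]$ is closed under the pointwise operations of $[0,1]_\Pi$. So for each $f\in\FP$ there is a unique polynomial $f^*$ in this list with $f(u,\ldots,u)=f^*(u)$ for $0<u\leq1$. Define
$$
s(f)=\frac12f^*(0)+\frac12\int_0^1f^*(u)\dd u.
$$
Then $s(\neg x_1)=0$, whereas the sum in S6 equals $\frac12+\frac1{2(k+1)}$. Thus S6 fails and $s$ is not an integral.

Let $E\subseteq\FP$ be finite. Let $V$ be the space of polynomials of degree at most $r$, with $r$ so large that $f^*\in V$ for all $f\in E$. As $V$ is a finite-dimensional subspace of $L^2[0,1]$, for each $\eta\in(0,1]$ there is a unique $w_\eta\in V$ such that
$$
\int_0^1P(u)w_\eta(u)\dd u=P(0)-P(\eta)\qquad\text{for all }P\in V.
$$
The functional on the right tends to zero as $\eta\to0$, so $w_\eta\to0$ uniformly on $[0,1]$. Fix $\eta$ with $|w_\eta|\leq1$ on $[0,1]$. Then
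$$
\tfrac12\delta_\eta+\tfrac12\big(1+w_\eta(u)\big)\dd u
$$
is a positive measure on $(0,1]$ that integrates each $P\in V$ to $\frac12P(0)+\frac12\int_0^1P(u)\dd u$. In particular it has mass $1$. Its image under $u\mapsto(u,\ldots,u)$ defines an integral that agrees with $s$ on $E$.

Finally, each instance of S1--S5 involves finitely many values and holds for all integrals. Hence it holds for $s$.
\end{proof}

\section{The state space and its extremal points}\label{sec:extremal}

Write $\mathcal{S}(n)$ for the set of states and $\mathcal{I}(n)$ for the set of integrals. Both are convex subsets of $[0,1]^{\FP}$. According to \cite[Theorem 5.4]{FGU} and \cite{FGUc}, the extremal points of $\mathcal{S}(n)$ are precisely the valuations. That description is correct for $\mathcal{I}(n)$, but not for $\mathcal{S}(n)$.

\begin{theorem}\label{thm:ext}
Let $n\geq1$.
\begin{itemize}
\item[(1)] The extremal points of $\mathcal{I}(n)$ are the valuations $v_t$ with $t\in[0,1]^n$.
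\item[(2)] The extremal points of $\mathcal{S}(n)$ are the valuations $v_t$ with $t\in\{0,1\}^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The bijection in Theorem \ref{thm:main} is affine, and the extremal Borel probability measures on the cube are the Dirac measures.

(2) If $t\in\{0,1\}^n$, then $v_t$ takes only the values $0$ and $1$, so it is extremal.

Suppose next that a state $s$ takes a value $c=s(g)$ with $0<c<1$. Put
$$
s_1(f)=(1-c)s(f)+s(f\wedge g),\qquad s_2(f)=c\,s(f)+s(f\vee g)-c.
$$
Both maps satisfy S1 and S3, and they satisfy S2 because the lattice $\FP$ is distributive. By S2 we have $s_1+s_2=2s$. Hence $(1-c)s\leq s_1\leq2s$ and $cs\leq s_2\leq2s$. So $s_1$ and $s_2$ have the same zeros as $s$, and they satisfy S4. Since $s_1(g)=c+c(1-c)\neq c$, the state $s$ is not extremal.

An extremal state $s$ is therefore $\{0,1\}$-valued. Then S1, S3 and S4 give $s(f)=s(\neg\neg f)$, while S2 and S3 give $s(f\wedge g)=s(f)s(g)$. As $\neg\neg(fg)=\neg\neg(f\wedge g)$, it follows that $s$ is multiplicative. Also $s(\neg x_i)=1-s(\neg\neg x_i)=\neg s(x_i)$. Lemma \ref{lem:val} now gives $s=v_t$ with $t\in\{0,1\}^n$.
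\end{proof}

\begin{remark}
The inequality $1-2s(x_1)+s(x_1^2)\geq0$ holds throughout the closed convex hull of the valuations. The state of Theorem \ref{thm:counter} violates it, so \cite[Corollary 5.5]{FGU}, which identifies that hull with $\mathcal{S}(n)$, also fails.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

The axioms S1--S4 are necessary but not sufficient for a map on $\FP$ to be an expected truth value. Replacing S3 and S4 by S5 and S6 gives an exact characterization. In its proof, S5 supplies a random multiplicative map, S2 makes that map preserve the lattice operations, and S6 makes it preserve implication.

The completeness theorem for the modal logic of \cite[Section 6]{FGU} refers to S1--S4, and its proof does not use the integral representation. However, a modal formula mentions only finitely many events. By Proposition \ref{prop:S6}, no set of such formulas in $n$ variables singles out the integrals among the states of $\FP$. A natural next step is to look for an infinitary rule, modelled on S6, which together with axioms expressing S5 gives completeness with respect to integrals.

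\begin{thebibliography}{00}

\bibitem{AGM}
S. Aguzzoli, B. Gerla, V. Marra. De Finetti's no-Dutch-book criterion for G\"odel logic. {\em Studia Logica} 90: 25--41, 2008.

\bibitem{BCR}
C. Berg, J. P. R. Christensen, P. Ressel. {\em Harmonic Analysis on Semigroups}. Graduate Texts in Mathematics 100, Springer, 1984.

\bibitem{FM}
N. J. Fine, P. H. Maserick. On the simplex of completely monotonic functions on a commutative semigroup. {\em Canadian Journal of Mathematics} 22: 317--326, 1970.

\bibitem{FGU}
T. Flaminio, L. Godo, S. Ugolini. Towards a probability theory for product logic: states, integral representation and reasoning. {\em International Journal of Approximate Reasoning} 93: 199--218, 2018. arXiv:1803.03208.

\bibitem{FGUc}
T. Flaminio, L. Godo, S. Ugolini. Corrigendum: Towards a probability theory for product logic: states, integral representation and reasoning. {\em International Journal of Approximate Reasoning} 103, 2018.

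\bibitem{H98}
P. H\'ajek. {\em Metamathematics of Fuzzy Logic}. Kluwer, Dordrecht, 1998.

\bibitem{Ha}
F. Hausdorff. Momentprobleme f\"ur ein endliches Intervall. {\em Mathematische Zeitschrift} 16: 220--248, 1923.

\bibitem{HS}
T. H. Hildebrandt, I. J. Schoenberg. On linear functional operations and the moment problem for a finite interval in one or several dimensions. {\em Annals of Mathematics} 34: 317--328, 1933.

\bibitem{Kr}
T. Kroupa. Every state on semisimple MV-algebra is integral. {\em Fuzzy Sets and Systems} 157(20): 2771--2782, 2006.

\bibitem{LL}
S. Lapenta, I. Leu\c{s}tean. Stochastic independence for probability MV-algebras. arXiv:1410.5658, 2014.

\bibitem{Mu}
D. Mundici. Averaging the truth-value in {\L}ukasiewicz logic. {\em Studia Logica} 55(1): 113--127, 1995.

\bibitem{Pa}
G. Panti. Invariant measures in free MV-algebras. {\em Communications in Algebra} 36(8): 2849--2861, 2008.

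\end{thebibliography}

\end{document}
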